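# A Tight Mixing Time Lower Bound for Non-smooth Composite Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains for densities $\pi\propto\exp(-f-g)$ on $\mathbb R^d$, where $f$ has condition number $\kappa$ and the convex Lipschitz function $g$ is accessed through a proximal sampling oracle. Mou, Flammarion, Wainwright and Bartlett used this oracle in a Metropolis–Hastings algorithm that mixes in $\widetilde O(\kappa^2d)$ steps. We determine how far this approach can be improved. For $2\le\kappa\le\sqrt d$, every reversible chain that preserves $\pi$ and makes polylogarithmically many oracle calls per step needs $\widetilde\Omega(\kappa\sqrt d)$ steps in the worst case, even from a warm start. The proposal is arbitrary, $f$ is known in full, and values, subgradients and accurate partition functions of $g$ are available. A chain with one call per step attains the bound. Without reversibility, $\widetilde\Omega(\kappa^{1/2}d^{1/4})$ steps are necessary. The original algorithm cannot attain the optimal rate: for every stepsize, it needs $\Omega(d)$ steps on a Bayesian Lasso posterior.

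## 1 Introduction

Many posterior distributions in high-dimensional statistics combine a smooth likelihood with a non-smooth prior, such as the Laplace prior. Such a distribution $\Pi$ has density
$$\pi(x)\propto\exp\big(-f(x)-g(x)\big),\tag{1}$$
where $f$ is smooth and $g$ is convex. In optimization, access to the proximity operator of $g$ removes the cost of its non-smoothness.

Mou, Flammarion, Wainwright and Bartlett [1] introduced a sampling counterpart of this operator. Their *proximal sampling oracle* draws from $e^{-g}$ multiplied by an isotropic Gaussian, and reports the normalizing constant. Using it as a Metropolis–Hastings proposal, they obtained mixing time $\widetilde O(\kappa^2d)$ when $f$ has condition number $\kappa$ and $g$ is $O(\sqrt d)$-Lipschitz. They asked about non-Lipschitz regularizers and about higher-order methods of Hamiltonian type.

The best known oracle complexity for general convex $g$ is now $\widetilde O(\kappa\sqrt d)$, due to Liu and Chewi [2]. For smooth potentials, $\sqrt d$ is no longer a barrier: $\widetilde O(\kappa d^{1/5})$ queries suffice [3], and so do $d^{o(1)}$ queries at $\kappa=2$ and constant accuracy [4]. One might therefore hope that a higher-order proposal, built from a few oracle calls, would give a faster Metropolis algorithm for (1).

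In this paper, we show that no such proposal exists. For $2\le\kappa\le\sqrt d$, any reversible chain that preserves $\Pi$ and uses $q$ calls per step has worst-case mixing time $\widetilde\Omega(\kappa\sqrt d/q^{5/2})$. Nothing is assumed about how the calls are chosen or combined. For polylogarithmic $q$, the bound is sharp in both $\kappa$ and $d$. We also show that the quadratic dependence on the Lipschitz constant in [1] is necessary for their algorithm.

### 1.1 Related work

**Non-smooth sampling:** Lee, Shen and Tian [5] improved the rate of [1] to $\widetilde O(\kappa d)$, without partition functions or a Lipschitz assumption. They call the oracle a restricted Gaussian oracle. Their proximal sampler, analyzed further in [6], underlies the $\sqrt d$ rates of Fan, Yuan and Chen [7] and of Liu and Chewi [2].

**Lower bounds for Metropolis–Hastings algorithms:** The warm-start mixing time of the Metropolis-adjusted Langevin algorithm is $\widetilde\Theta(\kappa\sqrt d)$ [8, 9]. Lee, Shen and Tian [10] also give lower bounds for Metropolized Hamiltonian Monte Carlo. These arguments compute the acceptance probability of a specified proposal, so they do not restrict other proposals.

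**Query lower bounds:** For smooth, well-conditioned targets, arbitrary algorithms need $\Omega(\log d)$ queries [11]. Zhou and Suzuki [12] improved this to $\exp(\Omega(\log^{1/3}d))$. Lower bounds on parallel rounds appear in [13, 14], with [13] covering composite potentials at very small error. None of these results allows a proximal sampling oracle.

**Origins of the construction:** Our hidden constraints are a conical version of Nazarov's random polytope [15], which has been used for lower bounds in convexity testing [16]. The cosine perturbation of $f$ is adapted from [8, 10]. Terms that switch hidden structure on and off appear in [12, 14], and [12] also exploits the near independence of random fields at separated points. We generate the instance together with a sample from it, using the planting method of [17].

**Basic definitions and notation:** We write $\|\cdot\|$ for the Euclidean norm, $[s]_+=\max\{s,0\}$, $\mathcal L(X)$ for the law of $X$, and $d_{\rm TV}$ for total variation distance. The letters $c,C$ denote positive universal constants. A quantity is *negligible* if it is at most $\exp(-c(\log d)^{6/5})$ for all large $d$. A negligible quantity remains so when multiplied by a fixed power of $d$.

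## 2 Markov Chains Based on Proximal Oracles

### 2.1 Oracle model

The function $f$ is known, and computation is free. Only queries about $g$ are counted.

**Definition 1 (Queries).** There are two kinds of query.

- A *local query* at $u\in\mathbb R^d$ returns $g(u)$ and the subdifferential $\partial g(u)$.
- A *proximal query* specifies $u\in\mathbb R^d$, a stepsize $\eta>0$ and a weight $\theta\in[0,1]$. It returns a sample from the density
$$Z^{-1}\exp\Big(-\frac{\|x-u\|^2}{4\eta}-\theta g(x)\Big).\tag{2}$$
It also returns $\log Z$ plus an independent error, uniform on $[-d^{-10},d^{-10}]$.

The oracle $\mathcal O_{\eta,g}(u)$ of [1] has $\theta=1$ and exact $Z$. The error in $\log Z$ models finite precision, and any fixed exponent could replace $10$.

### 2.2 Chains with bounded cost per step

The state of a chain consists of a position $X_k\in\mathbb R^d$ and, possibly, auxiliary variables.

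**Definition 2 ($q$-query chain).** Fix $f$ and a class of regularizers. A *$q$-query chain* assigns to each $g$ in the class a Markov chain and a stationary law for it, with the following properties.

(a) Under the stationary law, the position has distribution $\Pi$.

(b) A single randomized algorithm, given $X\sim\Pi$, makes at most $q$ queries and returns $X'$ with
$$d_{\rm TV}\big(\mathcal L(X,X'),\mathcal L(X_0,X_1)\big)\le 1/d.$$
Here $X_0,X_1$ are consecutive positions of the stationary chain.

The tolerance in (b) accommodates truncated inner loops, as well as exact partition functions in a Metropolis ratio.

A start is *warm* if its density with respect to the stationary law is at most $2$. The mixing time $T_{\rm mix}$ is the least $k$ such that $d_{\rm TV}(\mathcal L(X_k),\Pi)\le 1/100$ for every warm start.

## 3 Main results

Section 3.1 states the lower bound, Section 3.2 compares it with specific chains, and Section 3.3 describes the hard instance.

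### 3.1 Statement of the main result

**Assumption 1 (Smooth and strongly convex $f$).** The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

**Assumption 2 (Convex and Lipschitz $g$).** The function $g$ is convex and $\sqrt{Ld}$-Lipschitz.

With the normalization $L=1$, this is the $O(\sqrt d)$-Lipschitz regime of [1]. For an integer $q\ge1$, define
$$R:=\frac{\kappa\sqrt d}{q^{5/2}\log^{12}d}.$$

**Theorem 1.** *Let $d$ exceed a universal constant, and suppose that $2\le\kappa\le\sqrt d$ and $R\ge1$. There is a function $f$ satisfying Assumption 1 with the following property. For every $q$-query chain for the class in Assumption 2, there is a $g$ in that class for which*
$$T_{\rm mix}\ge R\quad\text{if the chain is reversible},\qquad\text{and}\qquad T_{\rm mix}\ge\sqrt R\quad\text{in all cases}.$$

All the hard potentials $f+g$ have the same minimizer, so supplying it does not help. Together with Proposition 1 below, the theorem shows that the optimal mixing time of reversible chains with $q=\operatorname{polylog}(d)$ is $\widetilde\Theta(\kappa\sqrt d)$. Allowing $q=d^{o(1)}$ does not improve the exponent of $d$.

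The same instance also limits algorithms that are not Markov chains.

**Corollary 1.** *In the setting of Theorem 1, no algorithm making at most $q$ queries samples within total variation distance $1/2$ of $\Pi$ for every $g$ satisfying Assumption 2.*

Thus $\widetilde\Omega(\kappa^{2/5}d^{1/5})$ queries are needed however they are grouped into steps, even with exact subgradients.

### 3.2 Examples of $q$-query chains

**The Metropolis-adjusted proximal algorithm.** The algorithm of [1] proposes from $\mathcal O_{\eta,g}(x-\eta\nabla f(x))$ and applies a Metropolis filter. It is reversible, with $q\le4$. It obeys a stronger lower bound.

**Theorem 2.** *Let $k\ge1$, $K\ge0$ and $d>k(K+2)$ be integers. Take $f(x)=\frac12\|x\|^2$ and $g(x)=\sum_i\alpha_i|x_i|$, where each of the weights $1,2,4,\dots,2^K$ occurs $k$ times and the other weights are zero. Let $M=\|\alpha\|$ be the Lipschitz constant of $g$. For every $\eta>0$, the algorithm of [1] satisfies*
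$$T_{\rm mix}\ge c\min\{M^2,e^{ck}\}.$$

Taking $K=0$ and $k=\lfloor(d-1)/2\rfloor$ gives $T_{\rm mix}\ge cd$ for a Laplace prior on half of the coordinates. Taking $k=K=\lfloor\sqrt d/2\rfloor$ gives $T_{\rm mix}\ge e^{c\sqrt d}$ for large $d$. This algorithm therefore has no polynomial mixing bound that is uniform over convex regularizers.

The cause is that the factor $e^{-g}$ in the proposal produces twice the Langevin drift of $g$. Zanella [18] identified this imbalance for informed proposals in general.

**Randomizing the center.** Define $D_u(x):=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$, and consider the following transition from $x$.

1. Draw $U\sim\mathcal N(x,2\eta I)$.
2. Draw $Y\sim\mathcal O_{\eta,g}(U-2\eta\nabla f(U))$.
3. Move to $Y$ with probability $\frac12\min\{1,e^{D_U(x)-D_U(Y)}\}$, and otherwise stay at $x$.

This is the sampler of Liu and Chewi [2], with its inner loop replaced by one step from the current point. For quadratic $g$, it is a lazy form of the auxiliary sampler of [19].

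**Proposition 1.** *Under Assumption 1, this is a reversible $1$-query chain for all convex $g$. With a suitable stepsize, $T_{\rm mix}\le C\kappa\sqrt d\log(2\kappa d)$.*

The rate $\widetilde O(\kappa\sqrt d)$ is due to [2]. We include a short proof to show that it is attained within Definition 2.

**Higher-order and Hamiltonian methods.** A Metropolis chain whose proposal and filter together use $q$ queries falls under the first bound of Theorem 1. This includes multi-stage integrators, multiple tries and delayed rejection. Chains that retain a Gaussian momentum between steps fall under the second bound, since the algorithm in Definition 2 can draw that momentum itself.

### 3.3 Proof Overview

After rescaling, we may take $\mu=1$ and $L=\kappa$. Set
$$\lambda=(\log d)^{3/5},\qquad A=q\lambda^3,\qquad \omega^2=\frac{\sqrt{d/A}}{\lambda^2},\qquad \Lambda=\frac{\kappa\omega^2}{\lambda^2},$$
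$$r=\frac{\sqrt\Lambda}{\lambda^2A},\qquad B=4Ar,\qquad \tau=\frac{\lambda^2}{r},\qquad \Delta=\frac1{Ar}.$$
Then $r^2=\lambda^{9/2}R$, and $e^{-c\lambda^2}$ is negligible. The hypotheses imply $q\le d^{2/5}$, so for large $d$,
$$r\ge\lambda^2,\qquad A\lambda^2\le Ar^2\le d/\lambda^8,\qquad d^{1/8}\le\omega\le d^{1/4}.\tag{3}$$

Write $x=(y,z)\in\mathbb R^m\times\mathbb R^n$, where $m=\lceil d/2\rceil$ and $n=d-m$. Put $\rho=\|y\|/\sqrt m$ and $\hat x=y/\|y\|$, with any fixed unit vector when $y=0$. The block $y$ carries hidden constraints, and the block $z$ switches them on and off.

**The smooth part.** Let $\chi(s)=e^{-s^2/2}\cos(\omega s)$ and $h(s)=\frac14\sqrt{1+s^2}$. There is a universal $C_0\ge1$ with $|\chi'|\le C_0\omega$ and $|\chi''|\le C_0\omega^2h''$. With $a=1/(C_0\omega^2)$, define
$$f(x)=\tfrac12\|y\|^2+\sum_{i=1}^n\Big\{\tfrac38\kappa z_i^2-a\chi(\sqrt\kappa z_i)\Big\}.$$
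Let $\bar\chi$ be the mean of $\chi$ under the density proportional to $\exp(-\frac38s^2-h(s)+a\chi(s))$. Lemma 5 shows that $\bar\chi>0$. The switch is the statistic
$$\sigma(z)=\frac1{n\bar\chi}\sum_{i=1}^n\chi(\sqrt\kappa z_i).$$

**The regularizer.** Let $\psi(y)=r\rho+2\tau\operatorname{dist}(\rho,[\frac12,2])$. For a finite set $\Xi\subset\mathbb R^m$, define
$$H_\Xi(y)=\max\Big\{0,\ \max_{v\in\Xi}\Big(\frac{\langle v,y\rangle}{\sqrt m}-\psi(y)\Big)\Big\},\qquad W_\Xi(x)=B\big[H_\Xi(y)+8\tau(2\sigma(z)-1)\big]_+,$$
$$g_0(x)=B\psi(y)+\sum_{i=1}^nh(\sqrt\kappa z_i),\qquad g_\Xi=g_0+W_\Xi.$$
Let $\Pi_0$ and $\Pi_\Xi$ be the targets with regularizers $g_0$ and $g_\Xi$.

**Lemma 1.** *The function $f$ satisfies Assumption 1. Each $g_\Xi$ is convex, and the minimizer of $f+g_\Xi$ does not depend on $\Xi$. If $\|v\|\le2\sqrt m$ for all $v\in\Xi$, then $g_\Xi$ is $2B$-Lipschitz in $y$ and satisfies Assumption 2.*

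**The random instance.** Let $\mathbb P_0$ be the law of a Poisson process $\Xi$ on $\mathbb R^m$ with intensity
$$\nu=\sqrt{2\pi}\,Ar\,e^{r^2/2}\cdot\mathcal N(0,I_m).$$
We draw the pair $(\Xi,X)$ from the planted law
$$\mathbb P(d\Xi,dx)=\mathcal Z^{-1}e^{-W_\Xi(x)}\,\mathbb P_0(d\Xi)\,\Pi_0(dx),\tag{4}$$
where $\mathcal Z$ normalizes. Given $\Xi$, the point $X$ has law $\Pi_\Xi$.

Define the *cap* $\mathcal C_\ell(x)=\{v\in\mathbb R^m:\langle v,\hat x\rangle\ge\ell\}$. Only points of $\Xi$ in $\mathcal C_r(x)$ can affect $W_\Xi(x)$, and this cap has intensity about $A$. We call $x$ *clear* if $\Xi\cap\mathcal C_{r+1/r}(x)$ is empty. The proof rests on two facts.

- **Fact 1:** A sample from the target is clear.
- **Fact 2:** Given one sample, $q$ queries do not suffice to find a clear point whose direction is at distance $3/r$ or more from that of the sample.

A stationary chain must therefore move its direction by $O(1/r)$ per step. It needs order $r$ steps to mix, and order $r^2$ steps if it is reversible.

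#### 3.3.1 Fact 1: Samples from the target are clear

Call $\Xi$ *regular* if $\|v\|\le2\sqrt m$ for all $v\in\Xi$, and $\Pi_\Xi(\|\hat x-e\|\le1)\le1/d$ for every unit vector $e$.

**Lemma 2.** *Under (4), except with negligible probability, $\Xi$ is regular and $X$ is clear.*

The oscillation in $f$ holds $\sigma$ near $1$ under the target. The constraints are then switched on, and the penalty $BH_\Xi$ enforces them.

#### 3.3.2 Fact 2: Distant clear points are hard to find

**Lemma 3.** *Draw $(\Xi,X)$ from (4). Suppose that an algorithm receives $X$, makes at most $q$ queries to $g_\Xi$, and returns $X'$. The probability that $X'$ is clear and $\|\hat X'-\hat X\|\ge3/r$ is negligible.*

A proximal query with $1/(2\eta)\le\Lambda$ averages out the oscillation. Its sample has $\sigma\le1/4$, where the constraints are switched off. Any other query is so concentrated that it depends only on about $\lambda^2$ of the most violated unknown constraints. A distant direction has order $A=q\lambda^3$ new constraints, so most of them remain unseen.

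## 4 Proofs

Section 4.1 derives Theorem 1 from Lemmas 1–3, which are proved in Sections 4.2 and 4.3. Sections 4.4 and 4.5 treat the examples. Two elementary tail bounds, Lemmas 7 and 8, are in Appendix A.

### 4.1 Proof of Theorem 1

#### 4.1.1 Some known results

The next lemma is a standard use of test functions. Its reversible case rests on the Markov type inequality of Ball [20]. The square-root limit on non-reversible speedups is familiar from [21].

**Lemma 4.** *Let $X_0,X_1,\dots$ be the positions of a stationary chain. Let $\phi:\mathbb R^d\to[-1,1]$ have mean zero and variance at least $1/32$ under $\Pi$, and suppose that $\mathbb E(\phi(X_1)-\phi(X_0))^2\le J$. Then $T_{\rm mix}\ge(50J)^{-1/2}$. If the chain is reversible, then $T_{\rm mix}\ge(50J)^{-1}$.*

*Proof.* Put $J_k=\mathbb E(\phi(X_k)-\phi(X_0))^2$. The triangle inequality gives $J_k\le k^2J$. In the reversible case, the spectral theorem and the inequality $1-s^k\le k(1-s)$ on $[-1,1]$ give $J_k\le kJ$.

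Start the chain from the warm density $1+\phi$. The mean of $\phi$ at time $k$ is then the stationary correlation
$$\mathbb E[\phi(X_0)\phi(X_k)]=\operatorname{Var}_\Pi\phi-J_k/2.$$
The distance to $\Pi$ is at least half of this quantity, and so at least $1/64-J_k/4$. This exceeds $1/100$ whenever $J_k\le1/50$. ∎

#### 4.1.2 Proofs of Theorem 1 and Corollary 1

For regular $\Xi$, Lemma 1 places $g_\Xi$ in the class. Let $p_\Xi$ be the probability that $\|\hat X_1-\hat X_0\|\ge3/r$ for its stationary chain. Let $X'$ be the output of the algorithm in Definition 2, which we stop after $q$ queries on any instance. Since $X_1\sim\Pi_\Xi$,
$$p_\Xi\le\mathbb P(X\text{ is not clear}\mid\Xi)+\mathbb P\big(X'\text{ is clear},\ \|\hat X'-\hat X\|\ge3/r\mid\Xi\big)+1/d.$$
Average over $\Xi$ and apply Lemmas 2 and 3. We obtain a regular $\Xi$ with $p_\Xi\le3/d$, which we now fix. Since $r^2\le d$,
$$\mathbb E\|\hat X_1-\hat X_0\|^2\le\frac9{r^2}+\frac{12}d\le\gamma:=\frac{21}{r^2}.$$

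Consider $F(x)=\cos(\langle\xi,\hat x\rangle+\vartheta)$, where $\xi\sim\mathcal N(0,I_m)$ and $\vartheta$ is an independent uniform angle. For any $x,x'$,
$$\mathbb E_{\xi,\vartheta}\big(F(x)-F(x')\big)^2=1-e^{-\|\hat x-\hat x'\|^2/2}.$$
Hence $J_F:=\mathbb E(F(X_1)-F(X_0))^2$ has average at most $\gamma/2$ over $(\xi,\vartheta)$. By regularity, $\operatorname{Var}_\Pi F$ has average at least $\frac12(1-1/d)(1-e^{-1/2})\ge0.18$.

Some choice of $(\xi,\vartheta)$ therefore satisfies $\operatorname{Var}_\Pi F-J_F/(10\gamma)\ge1/8$. For this choice, $\operatorname{Var}_\Pi F\ge1/8$ and $J_F\le10\gamma$. Apply Lemma 4 to $\phi=(F-\mathbb E_\Pi F)/2$ with $J=5\gamma/2$. We have $(50J)^{-1}\ge cr^2=c\lambda^{9/2}R\ge R$, which proves Theorem 1. ∎

For Corollary 1, suppose that such a sampler exists, and regard it as an algorithm that ignores its input $X$. By Lemma 2, its output $X'$ is clear with probability at least $1/2-o(1)$. Given a regular $\Xi$, the points $X$ and $X'$ are independent, so $\|\hat X'-\hat X\|>1\ge3/r$ with probability at least $1-1/d$. This contradicts Lemma 3. ∎

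### 4.2 Analysis of the target distribution

Lemma 5, at the end of this subsection, gives
$$\bar\chi\ge c/\omega^2,\qquad\text{and hence}\qquad n\bar\chi^2\ge cA\lambda^4.\tag{5}$$

#### 4.2.1 Proof of Lemma 1

Since $|a\chi''|\le h''\le1/4$, the Hessian of $f$ in $z$ lies between $(\kappa/2)I$ and $\kappa I$. Its Hessian in $y$ is the identity. This verifies Assumption 1.

Because $2\tau\le r$, the function $\psi$ is a convex nondecreasing function of $\|y\|$, and so is convex. Put
$$S(z)=\sum_ih(\sqrt\kappa z_i)+8B\tau(2\sigma(z)-1).$$
By (5) and $B\tau=4A\lambda^2$,
$$\frac{16B\tau\,C_0\omega^2}{n\bar\chi}\le\frac{CA\lambda^2\omega^4}{d}=\frac C{\lambda^2}\le1.$$
The bounds on $\chi''$ and $\chi'$ now show that $S$ is convex and $\sqrt{\kappa n}\,(\frac14+\frac1\omega)$-Lipschitz. Thus $g_\Xi$ is convex, being the maximum of the convex functions
$$g_0(x),\qquad B\psi(y)+S(z),\qquad B\langle v,y\rangle/\sqrt m+S(z)\quad(v\in\Xi).$$
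Under the norm bound, each of these is $2B$-Lipschitz in $y$, since $r+2\tau\le2\sqrt m$. Also $4B^2=64\Lambda/\lambda^4\le\kappa\sqrt d$. The total Lipschitz constant is therefore at most $\sqrt{\kappa d}$.

Finally, $H_\Xi\ge0=H_\Xi(0)$ and $\psi\ge\psi(0)$. The minimizer of $f+g_\Xi$ thus has $y=0$, where the potential does not depend on $\Xi$. ∎

#### 4.2.2 Proof of Lemma 2

Under $\Pi_0$, the coordinates of $z$ are independent and $\sigma$ has mean one. Hoeffding's inequality and (5) give
$$\Pi_0\big(|\sigma-1|>\tfrac12\big)\le2e^{-n\bar\chi^2/8}\le2e^{-cA\lambda^4}.\tag{6}$$
The law of $y$ is a standard Gaussian reweighted by $e^{-B\psi}\le1$. When $\rho\in[\frac12,2]$, we have $B\psi\le8Ar^2=o(d)$. Gaussian concentration therefore gives
$$\Pi_0\big(\rho\notin[\tfrac12,2]\big)\le e^{-cd}.\tag{7}$$

By Lemma 8(a), the cap $\mathcal C_r(x)$ is empty with $\mathbb P_0$-probability at least $e^{-A}$. If it is empty and $\sigma\le2$, then $W_\Xi(x)\le24B\tau=96A\lambda^2$. It follows that
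$$\mathcal Z\ge e^{-100A\lambda^2},\qquad\text{and so}\qquad \mathbb P\le e^{100A\lambda^2}\,\mathbb P_0\otimes\Pi_0.\tag{8}$$

*The point $X$ is clear.* By (3) and (6)–(8), except with negligible probability $X$ has $\sigma\ge\frac12$ and $\rho\in[\frac12,2]$. Given such a point, the law of $\Xi$ is $\mathbb P_0$ reweighted by $e^{-BH_\Xi(y)}$. This weight equals one with $\mathbb P_0$-probability at least $e^{-A}$. If the point is not clear, then $H_\Xi(y)\ge1/(2r)$ and the weight is at most $e^{-2A}$. The conditional probability of not being clear is thus at most $e^{-A}$.

*The set $\Xi$ is regular.* We have $\nu(\|v\|>2\sqrt m)\le CAr\,e^{r^2/2-m/2}$. By (3) and (8), the norm bound fails with negligible probability.

Let $\mathcal Z_\Xi=\int e^{-W_\Xi}\,d\Pi_0$. The marginal law of $\Xi$ has density $\mathcal Z_\Xi/\mathcal Z$ with respect to $\mathbb P_0$, so $\mathbb P(\mathcal Z_\Xi\le e^{-A}\mathcal Z)\le e^{-A}$. Outside this event, $\Pi_\Xi\le e^{101A\lambda^2}\Pi_0$. Under $\Pi_0$ the direction $\hat x$ is uniform, so
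$$\Pi_0(\|\hat x-e\|\le1)=\Pi_0\big(\langle\hat x,e\rangle\ge\tfrac12\big)\le e^{-m/8}.$$
The remaining regularity condition follows from (3). ∎

#### 4.2.3 An auxiliary lemma on the oscillation

**Lemma 5.** *Let $\theta\in[0,1]$, $0<t\le\omega^2/\lambda^2$ and $u\in\mathbb R$, and put $V(s)=\theta h(s)+\frac t2(s-u)^2$. Under the density proportional to $e^{-V}$, we have $|\mathbb E\chi|\le2e^{-\lambda^2/2}$. Moreover, $\bar\chi\ge c/\omega^2$.*

*Proof.* On the strip $|\operatorname{Im}\zeta|\le\frac12$, we have $\operatorname{Re}(1+\zeta^2)\ge\frac34$. So $h$ is analytic there, with $|h''|\le1$. Let $b=\lambda^2/\omega\le\frac12$. Since $V'$ is real on the real line, Taylor's formula gives
$$\operatorname{Re}V(s+ib)\ge V(s)-(1+t)b^2/2.$$
The function $\chi(s)$ is the real part of $e^{i\omega s-s^2/2}$. Shifting the contour of integration to $\mathbb R+ib$ yields
$$|\mathbb E\chi|\le\exp\big(-\omega b+(2+t)b^2/2\big)\le2e^{-\lambda^2/2}.$$

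For the second claim, consider the densities proportional to $\exp(-\frac38s^2-h(s)+a'\chi(s))$ for $a'\in[0,a]$. By the first claim, the mean of $\chi$ is negligible at $a'=0$. Its derivative in $a'$ is the variance of $\chi$.

These densities are bounded below by a constant on $[-1,1]$. Within that interval, the sets $\{\chi\ge\frac14\}$ and $\{\chi\le-\frac14\}$ each have length at least $c$. The variance is therefore at least $c$, and integrating over $a'$ gives $\bar\chi\ge c/\omega^2$. ∎

### 4.3 Locality bound for a single transition

#### 4.3.1 Proof of Lemma 3

We run the algorithm against a simulator. The simulator maintains an explored region $\mathcal R\subset\mathbb R^m$ and knows $\Xi'=\Xi\cap\mathcal R$. Initially $\mathcal R=\mathcal C_r(X)$. On a query of either kind at $u$, it does the following.

1. Find the smallest $\ell\ge r$ such that $\nu(\mathcal C_\ell(u)\setminus\mathcal R)\le\lambda^2$.
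2. Add $\mathcal C_{\ell-\Delta}(u)$ to $\mathcal R$, and update $\Xi'$.
3. Answer the query as if the regularizer were $g_{\Xi'}$.

By Lemma 8(a), $\ell\le r+\tau\le2r$. By Lemma 8(b), each query increases $\nu(\mathcal R)$ by at most $\lambda^2+2$.

The *history* consists of $X$, the random seed of the algorithm, the revealed points and the simulated answers. Given the history, $\Xi\setminus\mathcal R$ is a Poisson process with intensity $\nu$ restricted to the complement of $\mathcal R$. This holds initially because the weight $e^{-W_\Xi(X)}$ in (4) depends only on $\Xi\cap\mathcal C_r(X)$. It persists because each new region is determined by the history, and each answer uses only revealed points and fresh randomness.

The simulated output $X'$ is determined by the final history. If $\|\hat X'-\hat X\|\ge3/r$, then Lemma 8(c) gives
$$\nu\big(\mathcal C_{r+1/r}(X')\setminus\mathcal R\big)\ge A/200-q(\lambda^2+2)\ge A/400.$$
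In that case $X'$ is clear with conditional probability at most $e^{-A/400}$.

Now couple the real and simulated runs, using the same $\Xi$, $X$ and seed. As long as they agree, couple their next answers optimally. The probability that they ever disagree is at most the sum, over queries in the simulated run, of the expected total variation distance between the two answers. By Lemma 6, this sum is negligible. ∎

#### 4.3.2 An auxiliary lemma for the proof of Lemma 3

**Lemma 6.** *For each query in the simulated run, the expected total variation distance between the answer laws under $g_\Xi$ and $g_{\Xi'}$ is negligible.*

*Proof.* If $\ell>r$, the set in step 1 has intensity exactly $\lambda^2$. Except with probability $e^{-\lambda^2}$, the updated set $\Xi'$ then contains a point $v^*$ with $\langle v^*,\hat u\rangle\ge\ell$. By Lemma 2, all revealed points have norm at most $2\sqrt m$, except with negligible probability. We condition on a history, up to the end of step 2, with both properties.

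**Local queries.** Every unexplored $v\in\Xi$ has $\langle v,\hat u\rangle<\ell-\Delta$. At $u$, its term in $H_\Xi$ is strictly below the term of $v^*$ if $\ell>r$, and strictly below zero if $\ell=r$. The one exception is when the first block of $u$ vanishes, and then all these terms equal $-\tau<0$. Since $\Xi$ is finite, $g_\Xi=g_{\Xi'}$ near $u$, and the answers coincide.

**Proximal queries.** Put $t=1/(2\eta)$. Let $\mathcal P,Z$ and $\mathcal P',Z'$ be the laws and normalizing constants in (2) for $g_\Xi$ and $g_{\Xi'}$. Let $\beta=\mathcal P'(g_\Xi\ne g_{\Xi'})$.

Since $g_\Xi\ge g_{\Xi'}$, we have $1-\beta\le Z/Z'\le1$. Also $\mathcal P\ge\mathcal P'$ on the set where the regularizers agree, so $d_{\rm TV}(\mathcal P,\mathcal P')\le\beta$. Including the noisy logarithm, the answer laws are within distance $2d^{10}\beta$. It suffices to show that $\mathbb E\beta$ is negligible.

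Let $\mathcal V(x)$ be the set of $v\notin\mathcal R$ for which $g_{\Xi'\cup\{v\}}(x)>g_{\Xi'}(x)$. The regularizers differ at $x$ only if $\Xi$ meets $\mathcal V(x)$. By the Poisson property,
$$\mathbb E\beta\le\int\min\{1,\nu(\mathcal V(x))\}\,\mathcal P'(dx).\tag{9}$$
Every $v\in\mathcal V(x)$ satisfies
$$\rho\,(\langle v,\hat x\rangle-r)>2\tau\operatorname{dist}(\rho,[\tfrac12,2])+8\tau[1-2\sigma]_+.\tag{10}$$

Call $x$ *dormant* if $\sigma\le\frac14$ or $\rho\notin[\frac14,4]$. At a dormant point, the right side of (10) is at least $\tau\rho$. Hence $\mathcal V(x)\subset\mathcal C_{r+\tau}(x)$, whose intensity is at most $Ae^{-\lambda^2}$. Dormant points thus contribute negligibly to (9).

*Case 1: $t\le\Lambda$.* Under $\mathcal P'$, the conditional law of $z$ given $y$ is a product measure reweighted by $e^{-\theta W_{\Xi'}}$. Under the product measure, each $\sqrt\kappa z_i$ satisfies the hypothesis of Lemma 5, because $t/\kappa\le\omega^2/\lambda^2$. By (3) and (5), the mean of $\sigma$ is at most $\frac18$. Hoeffding's inequality bounds the probability of $\{\sigma>\frac14\}$ by $e^{-n\bar\chi^2/128}$.

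The weight $e^{-\theta W_{\Xi'}}$ is a nonincreasing function of $\sigma$, so reweighting cannot increase this probability. The sample is therefore dormant, except with negligible probability.

*Case 2: $t>\Lambda$.* Let $u_y$ be the first block of $u$, and put $\delta=2\Delta/\lambda$. Since $\sqrt\Lambda=\lambda^2/\Delta$ and $B=4/\Delta$, we have $2B/t+\lambda/\sqrt t\le\delta$. By Lemmas 1 and 7, every fixed unit vector $e\in\mathbb R^m$ satisfies
$$\mathcal P'\big(|\langle e,y-u_y\rangle|>\delta\big)\le2e^{-\lambda^2/2}.\tag{11}$$
Applying (11) to the coordinate vectors, we may assume that $\|y-u_y\|\le\delta\sqrt m$. If $\|u_y\|<\sqrt m/5$, the sample is dormant. Otherwise,
$$\|y\|\ge\sqrt m/6\qquad\text{and}\qquad\|\hat x-\hat u\|\le10\delta=20\Delta/\lambda.$$

We claim that $\mathcal V(x)\subset\mathcal C_{\ell-\Delta/2}(x)$, except with negligible $\mathcal P'$-probability. If $\ell=r$, this follows from (10). If $\ell>r$, let $v_\perp$ be the component of $v^*$ orthogonal to $\hat u$. By (11), we may assume that $|\langle v_\perp,y\rangle|\le2\sqrt m\,\delta$. Then
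$$\langle v^*,\hat x\rangle\ge\ell(1-50\delta^2)-12\delta\ge\ell-\Delta/2,$$
where we used $\ell\le2r$ and $r\delta\le1$. A new point $v$ can increase the regularizer only if $\langle v,\hat x\rangle>\langle v^*,\hat x\rangle$, so the claim follows.

The set $\mathcal V(x)$ is also disjoint from the explored cap $\mathcal C_{\ell-\Delta}(u)$. Its intensity is therefore negligible by Lemma 8(d). In both cases, the right side of (9) is negligible. ∎

### 4.4 Proof of Theorem 2

The target and the proposal both factorize over coordinates. For a coordinate with weight $\alpha$, let $Q_\alpha(x,y)$ be the joint density of a stationary point and its proposal. Define the affinity
$$\mathcal A_\alpha=\iint\sqrt{Q_\alpha(x,y)\,Q_\alpha(y,x)}\,dx\,dy\le1.$$
We claim that for a small universal constant $c_0$,
$$\mathcal A_\alpha\le e^{-c\eta\alpha^2}\quad\text{if }\alpha\ge1\text{ and }\eta\alpha^2\le c_0,\qquad\quad\mathcal A_0\le e^{-c}\quad\text{if }\eta>c_0.\tag{12}$$

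For $\alpha=0$, the two marginals of $Q_0$ are $\mathcal N(0,1)$ and $\mathcal N(0,1+\eta^2)$. Passing to marginals can only increase the affinity, which proves the second bound.

For the first bound, put
$$G(u)=-\log\int e^{-(y-u)^2/(4\eta)-\alpha|y|}\,dy,\qquad w(x)=G((1-\eta)x)-\frac{\eta x^2}4.$$
Expanding the squares shows that $Q_\alpha(y,x)/Q_\alpha(x,y)=e^{w(y)-w(x)}$. Therefore
$$1-\mathcal A_\alpha=\tfrac12\,\mathbb E_{Q_\alpha}\big(e^{(w(Y)-w(X))/2}-1\big)^2.\tag{13}$$
We have $G'(u)=\alpha\,\mathbb E\operatorname{sign}(Y)$, where $Y$ is the oracle sample centered at $u$. For $u\ge1/(2\alpha)$ and small $c_0$, Lemma 7 gives $\mathbb P(Y\le0)\le\frac14$. Hence $w'\ge\alpha/4$ on $[1/\alpha,3/\alpha]$.

Under $Q_\alpha$, the event $X\in[1/\alpha,2/\alpha]$ has probability at least $c$. On this event, the center $(1-\eta)X$ is within $\sqrt\eta$ of $X$. Since $\alpha\sqrt\eta\le1$, the proposal density is at least $c/\sqrt\eta$ within distance $3\sqrt\eta$ of its center. So $Y-X\in[\sqrt\eta,2\sqrt\eta]$ with conditional probability at least $c$. When both events occur, $w(Y)-w(X)\ge\alpha\sqrt\eta/4$. Substituting into (13) proves (12).

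Assume without loss of generality that $\alpha_d=0$, and take $\phi(x)=\sin x_d$. This function has mean zero and variance above $0.4$. Let $Q=\bigotimes_iQ_{\alpha_i}$. Accepted moves have stationary density $\min\{Q(x,y),Q(y,x)\}\le\sqrt{Q(x,y)Q(y,x)}$. Factorizing, and using the arithmetic–geometric mean inequality in the last coordinate, we find
$$\mathbb E\big(\phi(X_1)-\phi(X_0)\big)^2\le4\min\{1,\eta\}\prod_{i<d}\mathcal A_{\alpha_i}.$$
We bound the right side using (12).

- If $\eta\le c_04^{-K}$, it is at most $4\eta e^{-c\eta M^2}\le C/M^2$.
- If $c_04^{-K}<\eta\le c_0$, then $k$ coordinates have $\eta\alpha_i^2\in(c_0/4,c_0]$, so it is at most $4e^{-ck}$.
- If $\eta>c_0$, at least $k$ factors equal $\mathcal A_0$, so it is again at most $4e^{-ck}$.

Lemma 4 completes the proof. ∎

### 4.5 Proof of Proposition 1

Take $s=C\log(2\kappa d)$ and $\eta=1/(4sL\sqrt d)$. Let $X\sim\Pi$, draw $U$ as in step 1, and let $\Pi_u$ be the law of $X$ given $U=u$. The proposal in step 2 has density $w_u=e^{D_u}/\mathbb E_{\Pi_u}e^{D_u}$ with respect to $\Pi_u$. Steps 2 and 3 thus form a lazy Metropolis step for $\Pi_U$, and the chain is reversible. Its Dirichlet form is
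$$\mathcal E(\phi)=\tfrac14\,\mathbb E\big[(\phi(X)-\phi(\tilde X))^2\min\{w_U(X),w_U(\tilde X)\}\big],$$
where $X,\tilde X$ are independent draws from $\Pi_U$ given $U$.

We use two known results. First, for a $\mu$-strongly log-concave target, the exact Gibbs step $X\to U\to\tilde X$ contracts the $\chi^2$-divergence by the factor $(1+2\mu\eta)^{-2}$ [6]. Hence $\mathbb E\operatorname{Var}_{\Pi_U}\phi\ge\mu\eta\operatorname{Var}_\Pi\phi$. For $0\le\phi\le2$, this gives
$$\mathcal E(\phi)\ge\tfrac14\mu\eta\operatorname{Var}_\Pi\phi-\beta,\qquad\text{where }\beta=\mathbb P\big(w_U(X)<\tfrac12\big).\tag{14}$$

Second, a $(2\eta)^{-1}$-strongly log-concave measure satisfies $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{2\eta\|\nabla F\|^2}$, as a consequence of its log-Sobolev inequality [22]. Apply this to $\Pi_U$ and $F=\pm sD_U$, using $\|\nabla D_U(X)\|\le L\|X-U\|$. Write $\bar D=D_U(X)-\mathbb E_{\Pi_U}D_U$. Averaging over $U$ gives
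$$\mathbb Ee^{\pm s\bar D}\le(1-8\eta^2s^2L^2)^{-d/2}\le2.$$
The Cauchy–Schwarz and Jensen inequalities then give $\mathbb E\,w_U(X)^{-s/2}\le2$. For $C$ large enough, we obtain $\beta\le2^{1-s/2}\le10^{-5}\mu\eta$.

From a warm start, the density $\phi_k$ of $X_k$ with respect to $\Pi$ stays in $[0,2]$. Laziness gives $\operatorname{Var}_\Pi\phi_{k+1}\le\operatorname{Var}_\Pi\phi_k-\mathcal E(\phi_k)$. By (14),
$$\operatorname{Var}_\Pi\phi_k\le e^{-k\mu\eta/4}+4\cdot10^{-5}.$$
The distance to $\Pi$ is at most $\frac12(\operatorname{Var}_\Pi\phi_k)^{1/2}$, so $T_{\rm mix}\le C/(\mu\eta)$. ∎

## 5 Conclusion

For $2\le\kappa\le\sqrt d$, we have shown that $\widetilde\Theta(\kappa\sqrt d)$ is the optimal warm-start mixing time of reversible chains making polylogarithmically many oracle calls per step. Randomizing the center of the proximal proposal attains this rate, whereas tuning the stepsize of the original algorithm does not. A polynomial improvement requires polynomially many calls in a step, or giving up reversibility or the preservation of $\Pi$.

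Several questions remain. We have not shown that the dependence on $q$, or the non-reversible bound, is optimal. For $\kappa>\sqrt d$, our construction gives only $\widetilde\Omega(d)$ steps for reversible chains. Finally, the model excludes the deterministic proximity operator, which can enforce many of our hidden constraints in one call.

## A Tail bounds for the oracle and the caps

**Lemma 7.** *Let $X$ have density proportional to $\exp(-\frac t2\|x-u\|^2-g(x))$, where $g$ is $G$-Lipschitz along the unit vector $e$. For every $s\ge0$,*
$$\mathbb P\big(\langle e,X-u\rangle\ge G/t+s\big)\le e^{-ts^2/2}.$$

*Proof.* Condition on the component of $X$ orthogonal to $e$. The variable $\langle e,X-u\rangle$ then has density $e^{-V}$, with $V'(\xi)\ge t\xi-G$ almost everywhere. For $\xi\ge G/t$, this gives $e^{-V(\xi+s)}\le e^{-ts^2/2}e^{-V(\xi)}$. Integrate over these $\xi$. ∎

**Lemma 8.** *With the parameters of Section 3.3, the following hold for all points $x,x'$ and all $\ell\ge r$.*

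*(a) $\nu(\mathcal C_\ell(x))\le Ae^{-r(\ell-r)}$.*

*(b) $\nu(\mathcal C_{\ell-\Delta}(x)\setminus\mathcal C_\ell(x))\le2$.*

*(c) If $\|\hat x-\hat x'\|\ge3/r$, then $\nu(\mathcal C_{r+1/r}(x')\setminus\mathcal C_r(x))\ge A/200$.*

*(d) If $\|\hat x-\hat x'\|\le20\Delta/\lambda$ and $\ell\le2r$, then $\nu(\mathcal C_{\ell-\Delta/2}(x')\setminus\mathcal C_{\ell-\Delta}(x))$ is negligible.*

*Proof.* Under $\nu$, the projection $s$ of $v$ on a unit vector has density
$$Ar\,e^{(r^2-s^2)/2}\le Ar\,e^{-r(s-r)}.$$
Integrating gives (a). It also gives (b), since $Ar\Delta\,e^{r\Delta}=e^{1/A}\le2$.

Let $\alpha$ be the angle between $\hat x$ and $\hat x'$. Given $\langle v,\hat x'\rangle=s$, we may write $\langle v,\hat x\rangle=s\cos\alpha+\xi\sin\alpha$ with $\xi\sim\mathcal N(0,1)$.

For (c), consider the set where $s\in[r+1/r,\,r+2/r]$ and $\xi\le-1$. Its intensity is at least $0.15\,e^{-3}A\ge A/200$. If $\alpha\ge\pi/2$, then $\langle v,\hat x\rangle\le0$ on this set. Otherwise $\sin\alpha\ge\|\hat x-\hat x'\|/\sqrt2>2/r$, so $\langle v,\hat x\rangle<r$. In either case the set is disjoint from $\mathcal C_r(x)$.

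For (d), we have $\sin\alpha\le20\Delta/\lambda$ and $\ell(1-\cos\alpha)\le400r\Delta^2/\lambda^2\le\Delta/4$. The conditions $s\ge\ell-\Delta/2$ and $\langle v,\hat x\rangle<\ell-\Delta$ therefore force $\xi\le-\lambda/80$. By (a) and (b), the intensity is at most $(A+2)e^{-\lambda^2/12800}$, which is negligible. ∎
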